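\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,float,enumerate,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimax Optimal Regularization of Corrupted Ill-Posed Systems\\ via Kaczmarz Sweeps and a Repaired Dual Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recently, a quantile-based sparse Kaczmarz method driven by a perturbed dual function was proposed for corrupted linear systems. Its error bound grows with the size of the corruptions, and its regularization theory in infinite dimensions was left open. In this paper, we show that a fixed quantile does not give a regularization method, and we construct a Kaczmarz method that does. It applies to every system with bounded rows in a Hilbert space and every strongly convex penalty, while a fraction $\beta<1/2$ of the $m$ data, at random locations, is replaced by arbitrary values. Under the benchmark source condition with radius $\rho$ and root mean square noise level $\bar\delta$, its Bregman error is
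$$O\left(\frac{\rho\bar\delta}{\sqrt{1-2\beta}}+\frac{\rho^2\log m}{(1-2\beta)^2m}\right).$$
For fixed $\beta$, this takes polylogarithmically many passes over the rows. The method does not use $\rho$ and shows no semi-convergence. We prove a matching minimax lower bound, including the logarithm and both powers of $1-2\beta$. In contrast, Tikhonov regularization with an even convex data fidelity cannot beat the rate $\bar\delta^{2/3}$. The upper bound follows from an oracle inequality that also covers adversarial locations and weaker source conditions.
\end{abstract}

\section{Introduction}

Many inverse problems, computed tomography among them, lead to a linear system whose equations are samples of a compact operator. Such a system amplifies errors in the data, so it must be regularized. We consider
\begin{equation}\label{eq:problem}
\min_{x\in X} f(x),\quad s.t.\quad Ax=b,
\end{equation}
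where $X$ is a real Hilbert space, $Ax=(\ip{a_i}{x})_{i=1}^m$ with $\|a_i\|\le1$, and $f$ is $1$-strongly convex. The choice $f(x)=\lambda\|x\|_1+\frac12\|x\|^2$ underlies the randomized sparse Kaczmarz (RaSK) method \cite{LSW,SL}. The exact data are $b=A\hat x$, but we only observe a vector $\tilde b$ with
\begin{equation}\label{eq:data}
\sum_{i\notin C}(\tilde b_i-b_i)^2\le\delta^2,\qquad \tilde b_i\ \text{arbitrary for } i\in C.
\end{equation}
The set $C$ of corrupted equations is unknown. We write $\bar\delta=\delta/\sqrt m$ for the root mean square noise level.

Zhang, Zeng, Wang and Zhang \cite{ZZWZ} recently proposed the Quantile-RaSK-MM method for corrupted systems. It discards the equations whose residuals exceed a quantile, and it tunes its step and momentum on the dual function of \eqref{eq:problem} with $\tilde b$ in place of $b$. Its error bound has a horizon proportional to $\|\tilde b-b\|^2$. That paper closes with two problems: to remove the horizon, and to obtain regularization properties and rates under benchmark source conditions in infinite dimensions. One question lies behind both. \emph{Can an ill-posed problem with a constant fraction of wrong data be solved as accurately, and about as cheaply, as one with merely noisy data?}

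The obstacle is that a fine detail of $\hat x$ may be visible in only a few equations. To a quantile, these equations look like corruptions. We therefore give every equation its own threshold, and we limit the rejected equations by the information they carry rather than by their number. This produces a repaired data vector $z$. Its error does not depend on the size of the corruptions, and it shrinks as the current iterate approaches $\hat x$. We then minimize a penalized dual function built from $z$, and repeat.

Our contributions are the following.
\begin{enumerate}[(a)]
\item We construct a row-action method, RaSK with repaired dual function (RaSK-RD), and prove an oracle inequality for its Bregman error (Theorem \ref{th:main}). The error decreases at every outer step until it reaches the oracle level, and it stays there. No lower bound on any singular value is assumed.
\item For randomly located corruptions of any fixed rate $\beta<1/2$, we obtain the rate stated in the abstract with nearly linearly many row actions (Theorem \ref{th:random}). In particular, RaSK-RD is a regularization method in infinite dimensions: its error tends to zero as $m\to\infty$ and $\bar\delta\to0$, although neither the fraction nor the size of the corruptions decreases (Theorem \ref{th:reg}).
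\item We prove that this rate is minimax optimal up to an absolute constant (Theorem \ref{th:lower}).
\item We show that the two standard remedies fall short. Quantile-RaSK-MM with a fixed quantile is not a regularization method, and even convex data fidelities such as the $\ell_1$ and Huber losses lose a power of $\bar\delta$ (Propositions \ref{pr:quantile} and \ref{pr:convex}).
\end{enumerate}

\subsection{The related work}

\subsubsection{Kaczmarz methods and their stopping rules}

The randomized Kaczmarz method \cite{SV} and its sparse variant \cite{LSW,SL} are coordinate descent methods \cite{Nes} on a dual function \cite{Pet}. Adaptive momentum for the sparse variant was introduced in \cite{LW} and extended to inexact data in \cite{ZZWZ}. The latter paper also adapts the monotone error rule of \cite{HT} to Bregman distances. For ill-posed problems, stochastic methods of this kind are analyzed in \cite{JLZ}, with a posteriori stopping rules in \cite{GJ,Jin}. In these regularization results the whole perturbation $\tilde b-b$ has to tend to zero.

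\subsubsection{Quantile-based methods}

Quantile screening was introduced in \cite{HNRS}, analyzed for deterministic matrices in \cite{Ste}, and combined with sparsity in \cite{ZWZ}. Recent work treats streaming systems with Massart noise \cite{BCC} and removes the noise horizon when equations can be measured repeatedly \cite{SR}. The recovery guarantees assume a well-spread random matrix, or compare $\beta$ with the smallest singular values of large row submatrices. Ill-posed problems do not meet such assumptions.

\subsubsection{Impulsive noise and distribution-free regression}

The papers \cite{HW,KWH} prove rates for Tikhonov regularization with an $L^1$ fidelity and smoothing operators, as the measure of the corrupted set tends to zero. For a fixed rate $\beta<1/2$ of random locations, \cite{DPT} gives exact recovery in polynomial time for noiseless finite-dimensional systems.

The closest result is due to Chen, Koehler, Moitra and Yau \cite{CKMY}. They allow arbitrary bounded rows, also in infinite dimensions, and use semidefinite programming for $\beta<1/3$ and a sum-of-squares relaxation up to $1/2$. For $\|\hat x\|\le R$, their bound on the root mean square prediction error contains a term of order $R(\log m/m)^{1/4}$ in infinite dimensions. Inserted into the source condition, it gives a Bregman error of order $(\log m/m)^{1/4}$, where we obtain the optimal $\log m/m$. Their noise term is finer than ours for small $\beta$, because it exploits random noise. Definition \ref{def:min} below is a variant of their spectral constraint, and Proposition \ref{pr:convex} adapts their lower bound for convex estimators.

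Our repair step combines two known devices. One is the weights of the Cauchy location-scale estimator, see \cite{KT}. The other is matrix multiplicative weights with Gaussian sketching \cite{AK}, used for outlier detection in \cite{DHL}. The dual penalty $\delta\|y\|$ is derived in \cite[Section 2.3]{ZZWZ}, where it is then omitted. We restore it for the repaired data.

\subsection{Organization}

Section \ref{sec2} collects the tools and describes the admissible corruption sets. Section \ref{sec3} presents the method and its cost. Section \ref{sec4} proves the error bounds, and Section \ref{sec5} proves the lower bounds. Section \ref{sec6} concludes.

\section{Notation and Preliminaries}\label{sec2}

\subsection{Notation}

We write $A^*y=\sum_iy_ia_i$ and $K=AA^*\in\R^{m\times m}$, so that $\|A\|^2\le m$. The symbol $\preceq$ denotes the order of symmetric matrices, and $e_i$ is a standard basis vector. Let $S$ be the diagonal matrix with $S_{ii}=-1$ for $i\in C$ and $S_{ii}=1$ otherwise. It appears only in the analysis.

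A \emph{row action} consists of one inner product with some $a_i$, one addition of a multiple of $a_i$, at most one evaluation of $\nabla f^*$, and $O(1)$ scalar operations. Arithmetic is exact. The random numbers used by the algorithms are independent of the data. Constants in $O(\cdot)$ are absolute.

\subsection{Convex analysis tools}

Let $f:X\to(-\infty,\infty]$ be proper, lower semicontinuous and $1$-strongly convex, with $f(\hat x)<\infty$. Its conjugate $f^*$ has a $1$-Lipschitz gradient \cite{BC}. For $y,z\in\R^m$ put
$$x(y)=\nabla f^*(A^*y),\qquad \Psi_z(y)=f^*(A^*y)-\ip{y}{z}.$$
We measure the error by the Bregman distance
$$D(y):=f(\hat x)-f(x(y))-\ip{A^*y}{\hat x-x(y)}.$$
Fenchel's equality and strong convexity give
\begin{equation}\label{eq:D}
D(y)=\Psi_z(y)+f(\hat x)+\ip{y}{z-b},\qquad D(y)\ge\tfrac12\|x(y)-\hat x\|^2 .
\end{equation}
Throughout, $R$ is a known number with $D(0)=f(\hat x)-\min f\le R^2/2$. It will enter only the running time, and only through logarithms.

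The benchmark source condition, normalized like $\bar\delta$, reads
\begin{equation}\label{eq:source}
A^*\hat y\in\partial f(\hat x)\quad\text{for some }\hat y\text{ with }\|\hat y\|\le\rho/\sqrt m .
\end{equation}
It implies $D(\hat y)=0$.

We also use two matrix inequalities. The Golden--Thompson inequality \cite{Bha} states that $\tr e^{G+H}\le\tr(e^Ge^H)$ for symmetric $G,H$. By \cite[Theorem 3.6]{Tro}, independent random symmetric matrices $Z_i$ satisfy
\begin{equation}\label{eq:tropp}
\mathbb P\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge\alpha\Big)\le e^{-\theta\alpha}\tr\exp\Big(\sum_i\log\E e^{\theta Z_i}\Big),\qquad\theta>0 .
\end{equation}

\subsection{The minority condition}

\begin{definition}\label{def:min}
Let $0<\gamma\le1$ and $\alpha>0$. The set $C$ is a $(\gamma,\alpha)$-minority if
\begin{equation}\label{eq:min}
\sum_{i\notin C}\ip{a_i}{h}^2-\sum_{i\in C}\ip{a_i}{h}^2=\ip{SAh}{Ah}\ge\gamma\|Ah\|^2-\alpha\|h\|^2\qquad\text{for all }h\in X.
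\end{equation}
\end{definition}

Thus the uncorrupted equations must outvote the others only in directions with $\|Ah\|^2>(\alpha/\gamma)\|h\|^2$. Weakly observed directions may be entirely in the hands of the adversary.

\begin{example}\label{ex:adv}
Every set with $|C|\le k$ is a $(1,2k)$-minority. Smoothing operators do better. Let $X=L^2(0,1)$ and $\ip{a_i}{h}=\int_0^{i/m}h$. For $u=Ah$ and $u_0=0$ we have $\sum_i(u_i-u_{i-1})^2\le\|h\|^2/m$. Hence $u_j^2=\sum_{i\le j}(u_i^2-u_{i-1}^2)\le2\|u\|\|h\|/\sqrt m$ for every $j$. It follows that $2\sum_{i\in C}u_i^2\le\frac12\|u\|^2+8k^2\|h\|^2/m$, so $C$ is a $(\frac12,8k^2/m)$-minority.
\end{example}

In the \emph{random location model} with rate $\beta$, each index belongs to $C$ independently with probability at most $\beta$. An adversary then sees $C$ and chooses any $\tilde b$ satisfying \eqref{eq:data}.

\begin{lemma}\label{le:random}
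In the random location model, let $\gamma=\frac12-\beta>0$ and $0<\zeta\le\frac12$. With probability at least $1-\zeta$, the set $C$ is a $(\gamma,\alpha)$-minority with $\alpha=\log(m/\zeta)/(2\gamma)$.
\end{lemma}

\begin{proof}
Work in the span of the $a_i$, whose dimension is at most $m$, and put $Z_i=(\gamma-S_{ii})\,a_i\otimes a_i$. The variable $\gamma-S_{ii}$ has mean at most $-\gamma$ and lies in an interval of length $2$. By Hoeffding's lemma, $\E e^{t(\gamma-S_{ii})}\le e^{-t\gamma+t^2/2}\le1$ for $0\le t\le2\gamma$. Taking $t=2\gamma\|a_i\|^2$ gives $\E e^{2\gamma Z_i}\preceq I$. By \eqref{eq:tropp}, $\sum_iZ_i\preceq\alpha I$ fails with probability at most $me^{-2\gamma\alpha}=\zeta$. This matrix inequality is \eqref{eq:min}.
\end{proof}

\section{The proposed method}\label{sec3}

In Sections \ref{sec3}--\ref{sec4.2} we assume that \eqref{eq:data} holds for a $(\gamma,\alpha)$-minority $C$. The numbers $\delta,\gamma,\alpha$ are known and the set $C$ is not. Put
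\begin{equation}\label{eq:const}
\mu=\frac{\alpha\gamma}{9},\qquad \Delta=\frac{8\delta}{\sqrt\gamma},\qquad \kappa=\frac{768\,\alpha}{\gamma}.
\end{equation}

\subsection{The technical details}

\subsubsection{The Kaczmarz sweep as a consistency test}

We first build a matrix $N$ whose quadratic form is small on exact data and large on vectors concentrated on $C$. Draw uniform independent indices $i_1,\dots,i_J$ once and keep them. Given $v\in\R^m$, start from $y=0$ and $h=0$, and perform
\begin{equation}\label{eq:sweep}
t=\frac{v_i-\ip{a_i}{h}-\mu y_i}{1+\mu},\qquad y\leftarrow y+te_i,\qquad h\leftarrow h+ta_i
\end{equation}
for $i=i_1,\dots,i_J,i_J,\dots,i_1$. Define $Nv=8\alpha y$. This is a symmetric sweep in the sense of \cite{BE}, applied to $(K+\mu I)y=v$.

\begin{lemma}\label{le:N}
Let $J\ge m(1+1/\mu)\log(2m/\zeta)$. With probability at least $1-\zeta$, the matrix $N$ is symmetric and satisfies
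\begin{equation}\label{eq:N}
0\preceq N\preceq\frac{72}{\gamma}I,\qquad S+\frac14N\succeq\frac\gamma2I,\qquad \ip{NAh}{Ah}\le8\alpha\|h\|^2\quad(h\in X).
\end{equation}
\end{lemma}

\begin{proof}
Let $G=K+\mu I$. Step \eqref{eq:sweep} multiplies $G^{1/2}(y-G^{-1}v)$ by
$$H_i=I-G^{1/2}e_ie_i^TG^{1/2}/(1+\mu).$$
Since $G_{ii}\le1+\mu$, we have $0\preceq H_i^2\preceq H_i$. For a uniform index, $\E H_i\preceq(1-\frac{\mu}{m(1+\mu)})I$. Hence $H=H_{i_J}\cdots H_{i_1}$ satisfies $\E\|H\|_F^2\le\zeta/2$, and $\|H\|^2\le\frac12$ with probability at least $1-\zeta$. The sweep returns $y=G^{-1/2}(I-H^TH)G^{-1/2}v$. So $N$ is symmetric, and on this event
$$4\alpha G^{-1}\preceq N\preceq8\alpha G^{-1}.$$
The first and third claims follow from $G\succeq\mu I$ and $A^*G^{-1}A\preceq I$.

For the second claim, fix $v$ and put $y=G^{-1}v$, $h=A^*y$ and $\xi=v-Ah=\mu y$. We have $-2I\preceq S-\gamma I\preceq I$, so \eqref{eq:min} gives
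$$
\begin{aligned}
-\alpha\|h\|^2\le\ip{(S-\gamma I)(v-\xi)}{v-\xi}
&\le\ip{Sv}{v}-\gamma\|v\|^2+4\|v\|\|\xi\|+\|\xi\|^2\\
&\le\ip{Sv}{v}-\frac\gamma2\|v\|^2+\frac9\gamma\|\xi\|^2 .
\end{aligned}
$$
Finally, $\alpha\|h\|^2+\frac9\gamma\|\xi\|^2=\alpha\ip{Gy}{y}=\alpha\ip{G^{-1}v}{v}\le\frac14\ip{Nv}{v}$.
\end{proof}

\subsubsection{The row-dependent thresholds}

An equation with residual $r$ and threshold $\tau\ge0$ receives the Cauchy weight $p=\tau^2/(\tau^2+r^2)$, where $p=0$ if $\tau=0$. The next lemma limits the influence of such an equation, whatever its datum is.

\begin{lemma}\label{le:cauchy}
For all real $r$ and $u$,
$$pr^2=(1-p)\tau^2,\qquad (2pr)^2\le\tau^2,\qquad p(u-r)^2\le u^2+\tau^2 .$$
\end{lemma}

\begin{proof}
The identity is immediate, and it gives $(2pr)^2=4p(1-p)\tau^2\le\tau^2$. The last claim is the Cauchy--Schwarz inequality $(u\tau-\tau r)^2\le(u^2+\tau^2)(\tau^2+r^2)$.
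\end{proof}

The squared thresholds will be the diagonal entries of a matrix $Y\succ0$. It plays the role of a covariance for the error of the repaired data. It grows in directions that pass the consistency test and in which most equations currently have small weights. So a detail seen by few equations raises their thresholds until they are accepted.

\subsubsection{The repaired dual function}

Given repaired data $z$, we minimize over $y\in\R^m$ and over $s$ in a finite grid the function
\begin{equation}\label{eq:J}
\mathcal J_z(y,s)=\Psi_z(y)+\pi(y,s),\qquad \pi(y,s)=(\kappa+s)\|y\|^2+\frac{\Delta^2}{4s}.
\end{equation}
Since $\inf_{s>0}\pi(y,s)=\Delta\|y\|+\kappa\|y\|^2$, the penalty has one part for the noise and one for the corruptions. For fixed $s$ and $c=\kappa+s$, coordinate descent on \eqref{eq:J} is a regularized RaSK iteration. It starts from $y=0$, $x^*=0$ and $x=\nabla f^*(0)$, and it repeats, with a uniformly sampled $i$,
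\begin{equation}\label{eq:rask}
t=\frac{\ip{a_i}{x}-z_i+2cy_i}{1+2c},\qquad y\leftarrow y-te_i,\qquad x^*\leftarrow x^*-ta_i,\qquad x\leftarrow\nabla f^*(x^*).
\end{equation}

\subsection{The algorithms}

For a tolerance $\sigma>0$ define
\begin{equation}\label{eq:par}
\begin{gathered}
U=mR^2+2\delta^2+48\alpha R^2+\sigma^2,\qquad L=1+\log\frac{mU}{\gamma\sigma^2},\\
\Lambda=\frac{200L}{\gamma},\qquad \eta=\frac{10^{-5}\gamma^3}{\Lambda},\qquad T=\Big\lceil\frac{3L}{\eta}\Big\rceil .
\end{gathered}
\end{equation}
Algorithm \ref{al1} keeps a correction $w_k\in\R^m$ and a symmetric matrix $V_k$. The latter determines
$$Y_k=\frac{\sigma^2}{m}\exp(-\Lambda V_k),\qquad B_k=V_k+\frac{\gamma}{16}I .$$
None of these matrices is formed, because $V_k$ is always a diagonal matrix plus a multiple of $N$.

\begin{algorithm}[H]
\caption{Data repair at a point $x$, denoted $\mathrm{Repair}(x)$}\label{al1}
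\begin{algorithmic}[1]
\State \textbf{Input}: $x\in X$, $\tilde b$, $N$, $\sigma$; set $w_0=0$ and $V_0=0$
\For{$k=0,\dots,T-1$}
\State find $\tau_1,\dots,\tau_m\ge0$ with $\sum_i|\tau_i^2-(Y_k)_{ii}|\le\frac{\gamma}{16}(\tr Y_k+\sigma^2)$ \label{st:tau}
\State $r=Ax+w_k-\tilde b$,\quad $p_i=\tau_i^2/(\tau_i^2+r_i^2)$,\quad $P=\operatorname{diag}(p_1,\dots,p_m)$
\State $g=2Pr+Nw_k$,\quad $M=2P-I+N$
\State find $d$ with $\|B_kd-g\|\le\frac{\gamma}{400}\|g\|$ \label{st:d}
\State $w_{k+1}=w_k-\eta d$,\quad $V_{k+1}=(1-\eta)(V_k+\eta M)$
\EndFor
\State \textbf{Output}: $z=Ax+w_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{RaSK with repaired dual function (RaSK-RD)}\label{al2}
\begin{algorithmic}[1]
\State \textbf{Input}: $A,\tilde b,\delta,\gamma,\alpha,R$, a tolerance $0<\varepsilon\le R^2/4$, and $n\in\mathbb N$
\State draw $N$ as in Lemma \ref{le:N}; set $\sigma^2=\kappa\varepsilon/33$, $y_0=0$ and $x_0=\nabla f^*(0)$
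\State let $\mathcal G=\{\kappa,2\kappa,\dots,2^l\kappa\}$, where $l\ge0$ is the least integer with $2^l\kappa\ge\Delta^2/\varepsilon$
\For{$j=0,\dots,n-1$}
\State $z_j=\mathrm{Repair}(x_j)$
\State for each $s\in\mathcal G$, use \eqref{eq:rask} to find $y^s$ with $\mathcal J_{z_j}(y^s,s)\le\min_y\mathcal J_{z_j}(y,s)+\varepsilon$ \label{st:y}
\State let $y_{j+1}$ be the $y^s$ with the least value $\mathcal J_{z_j}(y^s,s)$, and $x_{j+1}=x(y_{j+1})$
\EndFor
\State \textbf{Output}: $x_n$ and $y_n$
\end{algorithmic}
\end{algorithm}

\subsection{The computational cost}

\begin{lemma}\label{le:cost}
Assume \eqref{eq:N} and let $0<\zeta\le\frac12$. Conditionally on the preceding steps, the following hold.
\begin{enumerate}[(a)]
\item Step \ref{st:tau} of Algorithm \ref{al1} can be carried out with failure probability at most $\zeta$ using $O(L\gamma^{-4}\log(m/\zeta))$ products with $V_k$.
\item If $B_k\succeq\frac{\gamma}{32}I$, then step \ref{st:d} of Algorithm \ref{al1} needs $O(\gamma^{-2}\log(2/\gamma))$ products with $V_k$.
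\item For each $s$, step \ref{st:y} of Algorithm \ref{al2} succeeds with probability at least $1-\zeta$ after
$$\Big\lceil m\Big(1+\frac1\kappa\Big)\log\Big(2+\frac{\|Ax_0-z_j\|^2}{\kappa\varepsilon\zeta}\Big)\Big\rceil$$
row actions.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|M\|\le73/\gamma$ at every step, and hence $\|V_k\|\le73/\gamma$ by induction.

(a) A Taylor polynomial $\Pi$ of $e^{-\Lambda t/2}$ of degree $O(\Lambda/\gamma)=O(L\gamma^{-2})$ satisfies $|\Pi(t)^2-e^{-\Lambda t}|\le\gamma/64$ for $|t|\le73/\gamma$. Thus $\tilde Y=\frac{\sigma^2}{m}\Pi(V_k)^2$ obeys $\sum_i|\tilde Y_{ii}-(Y_k)_{ii}|\le\gamma\sigma^2/64$. Let $\tau_i^2$ be the average of $\frac{\sigma^2}{m}(\Pi(V_k)\xi)_i^2$ over $\ell$ independent standard Gaussian vectors $\xi$. Then $\tau_i^2$ has the law of $\tilde Y_{ii}\chi^2_\ell/\ell$. Recall that $\mathbb P(|\chi_\ell^2/\ell-1|>t)\le2e^{-\ell t^2/8}$ for $0<t<1$. So for a suitable $\ell=O(\gamma^{-2}\log(m/\zeta))$, all the inequalities $|\tau_i^2-\tilde Y_{ii}|\le\frac{\gamma}{32}\tilde Y_{ii}$ hold with probability at least $1-\zeta$. The two error bounds together give the required tolerance.

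(b) The spectrum of $B_k$ lies in $[\gamma/32,74/\gamma]$. Starting from $d=0$, the iteration $d\leftarrow d+\frac{\gamma}{74}(g-B_kd)$ contracts the residual by the factor $1-\gamma^2/2368$.

(c) The function $\mathcal J_{z_j}(\cdot,s)$ is $2c$-strongly convex, and its coordinate Lipschitz constants are at most $1+2c$. Step \eqref{eq:rask} lowers it by at least $(\nabla_i\mathcal J_{z_j})^2/(2+4c)$. Its optimality gap is at most $\|\nabla\mathcal J_{z_j}\|^2/(4c)$. Hence the expected gap contracts by $1-\frac{2c}{m(1+2c)}$ per step, starting from at most $\|Ax_0-z_j\|^2/(4c)$. Since $c\ge\kappa$, Markov's inequality gives the claim.
\end{proof}

\section{Convergence analysis}\label{sec4}

\subsection{The convergence analysis of the data repair}

Fix $x$ with $\|x-\hat x\|\le2R$. Algorithm \ref{al1} tries to find $w=A(\hat x-x)$. Put
$$u_k=w_k-w,\qquad F=2\delta^2+12\alpha\|x-\hat x\|^2,\qquad W_k=\|u_k\|^2+\tr Y_k+\sigma^2+\frac1\gamma\ip{Nw_k}{w_k}.$$
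We will use the Lyapunov function
$$\Phi_k=\ip{B_ku_k}{u_k}+\frac1\Lambda\tr Y_k .$$
Neither summand need decrease on its own. The next lemma controls the first-order change of their sum.

\begin{lemma}\label{le:key}
Assume \eqref{eq:N} and the tolerance in step \ref{st:tau}. In iteration $k$ of Algorithm \ref{al1} we have $\|g\|\le12\sqrt{W_k}$ and
\begin{equation}\label{eq:key}
\ip{Mu_k}{u_k}-2\ip{g}{u_k}-\tr(Y_kM)\le F+\frac\gamma2\sigma^2-\frac{3\gamma}{8}W_k .
\end{equation}
\end{lemma}

\begin{proof}
Write $u=u_k$ and $Y=Y_k$. Lemma \ref{le:cauchy} and step \ref{st:tau} give $\|2Pr\|^2\le\sum_i\tau_i^2\le2(\tr Y+\sigma^2)$. Also $\|Nw_k\|^2\le\frac{72}{\gamma}\ip{Nw_k}{w_k}$. Hence $\|g\|^2\le144W_k$.

Completing squares, and using $w=w_k-u$, we obtain
$$\ip{Mu}{u}-2\ip{g}{u}=2\sum_ip_i(u_i-r_i)^2-2\sum_ip_ir_i^2-\|u\|^2+\ip{Nw}{w}-\ip{Nw_k}{w_k}.$$
Here $u-r=\tilde b-b$. By \eqref{eq:data} and $p_i\le1$, the indices outside $C$ contribute at most $2\delta^2$ to the first term. For $i\in C$ we use $p_i(u_i-r_i)^2\le u_i^2+\tau_i^2$, and for all $i$ we use $p_ir_i^2=(1-p_i)\tau_i^2$. This yields
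\begin{equation}\label{eq:k1}
\ip{Mu}{u}-2\ip{g}{u}\le2\delta^2-\ip{Su}{u}+\sum_i(2p_i-1-S_{ii})\tau_i^2+\ip{Nw}{w}-\ip{Nw_k}{w_k}.
\end{equation}
The same coefficients appear in the trace. Since $S+N\succeq\frac\gamma2I$,
\begin{equation}\label{eq:k2}
\tr(YM)=\sum_i(2p_i-1-S_{ii})Y_{ii}+\tr\big(Y(S+N)\big)\ge\sum_i(2p_i-1-S_{ii})Y_{ii}+\frac\gamma2\tr Y .
\end{equation}
As $|2p_i-1-S_{ii}|\le2$, the sums in \eqref{eq:k1} and \eqref{eq:k2} differ by at most $\frac\gamma8(\tr Y+\sigma^2)\le\frac\gamma8W_k$. Moreover, \eqref{eq:N} gives
$$-\ip{Su}{u}\le-\frac\gamma2\|u\|^2+\frac14\ip{Nu}{u}\le-\frac\gamma2\|u\|^2+\frac12\ip{Nw_k}{w_k}+\frac12\ip{Nw}{w}.$$
Therefore the left side of \eqref{eq:key} is at most
$$2\delta^2+\frac32\ip{Nw}{w}-\frac\gamma2(W_k-\sigma^2)+\frac\gamma8W_k .$$
It remains to use $\ip{Nw}{w}\le8\alpha\|x-\hat x\|^2$.
\end{proof}

\begin{theorem}\label{th:repair}
Assume \eqref{eq:N} and $\|x-\hat x\|\le2R$. As long as the tolerances in the preceding iterations of Algorithm \ref{al1} have been met, $B_k\succeq\frac{\gamma}{32}I$. If all of them are met, then $z=\mathrm{Repair}(x)$ satisfies
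\begin{equation}\label{eq:repair}
\|z-b\|^2\le\Delta^2+\frac\kappa2\|x-\hat x\|^2+33\sigma^2 .
\end{equation}
\end{theorem}

\begin{proof}
We prove by induction that
\begin{equation}\label{eq:ind}
B_k\succeq\frac{\gamma}{32}I,\qquad \Phi_k\le(1-\eta)^k\frac{\gamma}{16}\|w\|^2+F+\gamma\sigma^2 .
\end{equation}
Both hold for $k=0$, because $B_0=\frac{\gamma}{16}I$ and $\tr Y_0=\sigma^2$. Assume them for $k$, and drop this index from $u,V,Y,B,W$. We will use $\|M\|\le73/\gamma$, $\Lambda\ge200/\gamma$ and $\Lambda\eta=10^{-5}\gamma^3$.

We first bound the trace term. Apply $e^{(1-\eta)t}\le(1-\eta)e^t+\eta$ to the eigenvalues of $-\Lambda(V+\eta M)$, and then the Golden--Thompson inequality. This gives
$$\tr Y_{k+1}\le(1-\eta)\tr\big(Ye^{-\Lambda\eta M}\big)+\eta\sigma^2 .$$
We have $e^{-t}\le1-t+t^2$ for $|t|\le1$, and $\Lambda\eta\|M\|^2\le0.054\gamma$. Hence
\begin{equation}\label{eq:trace}
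\frac{\tr Y_{k+1}}{\Lambda}\le(1-\eta)\Big(\frac{\tr Y}{\Lambda}-\eta\tr(YM)+0.054\,\eta\gamma W\Big)+\frac{\eta\gamma\sigma^2}{200}.
\end{equation}

Next we bound the quadratic term. Let $M'=M+\frac\gamma8I$, so that $\|M'\|\le74/\gamma$. Then
\begin{equation}\label{eq:B}
B_{k+1}=(1-\eta)(B+\eta M)+\frac{\eta\gamma}{16}I\preceq(1-\eta)(B+\eta M').
\end{equation}
Inserting $u_{k+1}=u-\eta d$ gives
\begin{equation}\label{eq:quad}
\ip{B_{k+1}u_{k+1}}{u_{k+1}}\le(1-\eta)\Big(\ip{Bu}{u}+\eta\big(\ip{Mu}{u}-2\ip{g}{u}\big)+\eta\mathcal R\Big),
\end{equation}
where
$$\mathcal R=\frac\gamma8\|u\|^2-2\ip{Bd-g}{u}+\eta\ip{Bd}{d}-2\eta\ip{M'u}{d}+\eta^2\ip{M'd}{d}.$$
By step \ref{st:d} and Lemma \ref{le:key}, $\|Bd-g\|\le0.03\gamma\sqrt W$ and $\|Bd\|\le13\sqrt W$. The induction hypothesis then gives $\|d\|\le416\sqrt W/\gamma$, and so $\eta\|d\|\le\sqrt W$. Also $\|u\|\le\sqrt W$. The last three terms of $\mathcal R$ therefore add up to at most
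$$(13\cdot416+3\cdot74\cdot416)\frac{\eta W}{\gamma^2}\le10^5\frac{\eta W}{\gamma^2}=\frac{\gamma W}{\Lambda}\le0.005\gamma W .$$
Thus $\mathcal R\le(0.125+0.06+0.005)\gamma W=0.19\gamma W$.

Now add \eqref{eq:trace} and \eqref{eq:quad} and apply \eqref{eq:key}. Since $0.19+0.054<3/8$, the terms with $W$ can be discarded, and
$$\Phi_{k+1}\le(1-\eta)\Phi_k+\eta(F+\gamma\sigma^2).$$
This proves the second part of \eqref{eq:ind} for $k+1$. Because $\|w\|^2\le4mR^2$ and $F\le2\delta^2+48\alpha R^2$, it also shows that $\Phi_{k+1}\le U$.

For the first part, $\eta\|M\|\le\gamma/32$ and the identity in \eqref{eq:B} imply $B_{k+1}\succeq0$. Hence $\tr Y_{k+1}\le\Lambda U$, and
$$\exp\big(-\Lambda\lambda_{\min}(V_{k+1})\big)\le\frac{m\Lambda U}{\sigma^2}=200Le^{L-1}\le e^{6L},$$
where we used $L\ge1$. So $\lambda_{\min}(V_{k+1})\ge-0.03\gamma$, and $B_{k+1}\succeq\frac{\gamma}{32}I$. This completes the induction.

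Finally, $z-b=u_T$ and $(1-\eta)^T\le e^{-3L}\le\sigma^2/(20U)$. Therefore
$$\|z-b\|^2\le\frac{32}{\gamma}\Phi_T\le2(1-\eta)^T\|w\|^2+\frac{32F}{\gamma}+32\sigma^2\le\frac{32F}{\gamma}+33\sigma^2 .$$
By \eqref{eq:const}, this is \eqref{eq:repair}.
\end{proof}

\subsection{The convergence analysis of RaSK-RD}\label{sec4.2}

The bound \eqref{eq:repair} contains $\|x-\hat x\|$ rather than $\|\hat x\|$. Repair and reconstruction therefore improve each other. The level at which this process settles is
\begin{equation}\label{eq:Omega}
\Omega=\inf_{y\in\R^m}\big\{D(y)+3\Delta\|y\|+4\kappa\|y\|^2\big\}
=\inf_{y\in\R^m}\Big\{D(y)+\frac{24\delta}{\sqrt\gamma}\|y\|+\frac{3072\,\alpha}{\gamma}\|y\|^2\Big\}.
\end{equation}

\begin{theorem}\label{th:main}
Let \eqref{eq:data} hold for a $(\gamma,\alpha)$-minority $C$, and let $0<\zeta\le\frac12$. Algorithm \ref{al2} can be implemented so that, with probability at least $1-\zeta$,
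\begin{equation}\label{eq:main}
D(y_{j+1})\le\frac12D(y_j)+\Omega+2\varepsilon,\qquad j=0,\dots,n-1 .
\end{equation}
In particular, for $n\ge\log_2(R^2/\varepsilon)$,
$$\tfrac12\|x_n-\hat x\|^2\le D(y_n)\le2\Omega+5\varepsilon .$$
On the same event, each outer iteration uses $O\big(m(1+1/\alpha)\gamma^{-9}\mathcal L^5\big)$ row actions and $O(\mathcal L)$ evaluations of $f^*$, where
$$\mathcal L=\log\big(m+n+R+\delta+\alpha+\alpha^{-1}+\gamma^{-1}+\varepsilon^{-1}+\zeta^{-1}\big).$$
\end{theorem}

\begin{proof}
Suppose first that \eqref{eq:N} holds and that all tolerances are met. Write $D_j=D(y_j)$. We prove \eqref{eq:main} together with $D_j\le2R^2$ by induction. The latter bound is true for $j=0$.

If $D_j\le2R^2$, then $\|x_j-\hat x\|\le2R$ by \eqref{eq:D}. Theorem \ref{th:repair} gives $\|z_j-b\|^2\le\Delta^2+\kappa(D_j+\varepsilon)$. By Young's inequality, for all $y$ and all $s>0$,
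$$|\ip{y}{z_j-b}|\le\Delta\|y\|+\sqrt{\kappa(D_j+\varepsilon)}\,\|y\|\le\pi(y,s)+\frac{D_j+\varepsilon}{4}.$$
With the identity in \eqref{eq:D}, this becomes
$$D(y)-\frac{D_j+\varepsilon}{4}\le\mathcal J_{z_j}(y,s)+f(\hat x)\le D(y)+2\pi(y,s)+\frac{D_j+\varepsilon}{4}.$$
The pair selected by the algorithm minimizes $\mathcal J_{z_j}$ over $\R^m\times\mathcal G$ up to $\varepsilon$. Apply the left inequality to that pair and the right one to an arbitrary pair. We get
\begin{equation}\label{eq:step}
D_{j+1}\le\frac12D_j+D(y)+2\min_{s\in\mathcal G}\pi(y,s)+\frac32\varepsilon\qquad\text{for all }y .
\end{equation}

It remains to choose $s$ for a given $y$. If $2s\|y\|\ge\Delta$ for some $s\in\mathcal G$, take the smallest such $s$. Then $\Delta^2/(4s)\le\Delta\|y\|/2$, and either $s=\kappa$ or $s\|y\|<\Delta$. Otherwise take the largest $s\in\mathcal G$, for which $s\|y\|^2\le\Delta\|y\|/2$ and $\Delta^2/(4s)\le\varepsilon/4$. In both cases
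$$\pi(y,s)\le2\kappa\|y\|^2+\frac32\Delta\|y\|+\frac\varepsilon4 .$$
Inserting this into \eqref{eq:step} and minimizing over $y$ proves \eqref{eq:main}. Since $\Omega\le D(0)\le R^2/2$ and $2\varepsilon\le R^2/2$, we also have $D_{j+1}\le2R^2$. Iterating \eqref{eq:main} gives $D_n\le2^{-n}D(0)+2\Omega+4\varepsilon$.

For the implementation, use Lemmas \ref{le:N} and \ref{le:cost} with failure probability $\zeta/(1+nT+n|\mathcal G|)$ for each randomized call. Up to the first failure, the induction above and Theorem \ref{th:repair} supply the hypothesis of Lemma \ref{le:cost}(b). They also bound $\|Ax_0-z_j\|$ by $\sqrt mR+\Delta+\sqrt{3\kappa}R$. A union bound shows that no call fails, with probability at least $1-\zeta$.

We have $L=O(\mathcal L)$ and $T=O(\gamma^{-4}\mathcal L^2)$. One repair thus needs $O(\gamma^{-8}\mathcal L^4)$ products with $N$, each costing $O(m(1+1/(\alpha\gamma))\mathcal L)$ row actions. The $|\mathcal G|=O(\mathcal L)$ runs of \eqref{eq:rask} cost $O(m(1+1/\alpha)\mathcal L^2)$ row actions in total.
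\end{proof}

\begin{remark}\label{re:main}
\begin{enumerate}[(a)]
\item By \eqref{eq:main}, the Bregman error decreases strictly while it exceeds $2\Omega+4\varepsilon$, and it never returns above this level. So the outer loop needs no early stopping. The regularization parameter $s$ is chosen a posteriori by the least value of the dual function.
\item Under \eqref{eq:source}, the choice $y=\hat y$ gives
\begin{equation}\label{eq:bench}
\Omega\le\frac{24\rho\bar\delta}{\sqrt\gamma}+\frac{3072\,\alpha\rho^2}{\gamma m}.
\end{equation}
For $\beta m$ adversarially placed corruptions, Example \ref{ex:adv} yields $\Omega=O(\rho\bar\delta+\beta\rho^2)$ for every $A$, and $\Omega=O(\rho\bar\delta+\beta^2\rho^2)$ for the integration operator. The corrupted values do not appear.
\item By Fenchel duality, $\Omega=\sup_x\{f(\hat x)-f(x)-(\|Ax-b\|-3\Delta)_+^2/(16\kappa)\}$. Suppose that the variational source condition $f(\hat x)-f(x)\le c\|Ax-b\|^\theta$ holds for all $x$, with $0<\theta\le1$. Then
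$$\Omega\le\sup_{t\ge0}\Big\{c(3\Delta+t)^\theta-\frac{t^2}{16\kappa}\Big\}\le c(3\Delta)^\theta+c(16c\kappa)^{\theta/(2-\theta)}.$$
The algorithm attains this bound without knowing $c$ or $\theta$.
\end{enumerate}
\end{remark}

\subsection{Randomly located corruptions}

\subsubsection{The rate under the benchmark source condition}

\begin{theorem}\label{th:random}
Consider the random location model with rate $\beta<\frac12$, and assume \eqref{eq:source}. Run Algorithm \ref{al2} with $\gamma=\frac12-\beta$, $\alpha=\log(m/\zeta)/(2\gamma)$ and $n=\lceil\log_2(R^2/\varepsilon)\rceil$. With probability at least $1-2\zeta$, it uses $O(m\gamma^{-9}\mathcal L^6)$ row actions and
$$D(y_n)\le\frac{48\,\rho\bar\delta}{\sqrt\gamma}+\frac{3072\,\rho^2\log(m/\zeta)}{\gamma^2m}+5\varepsilon .$$
\end{theorem}

\begin{proof}
Combine Lemma \ref{le:random}, Theorem \ref{th:main} and \eqref{eq:bench}, and note that $\alpha\ge\log2$.
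\end{proof}

\subsubsection{The regularization property in infinite dimensions}

Now let the equations be samples of a continuous problem. Let $X$ be separable and let $\nu$ be a probability measure on its unit ball. Define $\mathcal T:X\to L^2(\nu)$ by $(\mathcal Tx)(a)=\ip{a}{x}$. Up to scaling, this includes every integral operator with a bounded kernel between $L^2$ spaces of finite measures. The rows $a_1,\dots,a_m$ are drawn independently from $\nu$, and the random location model is applied conditionally on them.

\begin{theorem}\label{th:reg}
Fix $\beta<\frac12$. Let $\hat x$ minimize $f$ among the solutions of $\mathcal Tx=\mathcal T\hat x$. Run Algorithm \ref{al2} as in Theorem \ref{th:random}, with $m\ge4$, $\zeta=1/m$ and $\varepsilon=R^2/m^2$.
\begin{enumerate}[(a)]
\item If $m\to\infty$ and $\bar\delta\to0$, at any relative speed, then $D(y_n)\to0$ and $\|x_n-\hat x\|\to0$ in probability.
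\item If $\mathcal T^*\varphi\in\partial f(\hat x)$ for some $\varphi$ with $\|\varphi\|_{L^2(\nu)}\le\rho$, then with probability at least $0.99-2/m$,
$$D(y_n)=O\Big(\frac{\rho\bar\delta}{\sqrt\gamma}+\frac{\rho^2\log m}{\gamma^2m}+\frac{R^2}{m^2}\Big).$$
\end{enumerate}
\end{theorem}

\begin{proof}
For $\varphi\in L^2(\nu)$ let $D_\infty(\varphi)=f^*(\mathcal T^*\varphi)-\ip{\mathcal T^*\varphi}{\hat x}+f(\hat x)\ge0$. Put $y_i=\varphi(a_i)/m$. Then
$$\E\|y\|^2=\frac{\|\varphi\|^2}{m},\qquad \E A^*y=\mathcal T^*\varphi,\qquad \E\|A^*y-\mathcal T^*\varphi\|^2\le\frac{\|\varphi\|^2}{m}.$$
Since $\nabla f^*$ is $1$-Lipschitz, $\E D(y)\le D_\infty(\varphi)+\|\varphi\|^2/(2m)$. Using this $y$ in \eqref{eq:Omega} gives
\begin{equation}\label{eq:EOmega}
\E\,\Omega\le D_\infty(\varphi)+O\Big(\frac{\|\varphi\|\bar\delta}{\sqrt\gamma}+\frac{\|\varphi\|^2\log m}{\gamma^2m}\Big).
\end{equation}
By Lemma \ref{le:random} and Theorem \ref{th:main}, $D(y_n)\le2\Omega+5\varepsilon$ with probability at least $1-2/m$. In case (b) we have $D_\infty(\varphi)=0$, and Markov's inequality gives the claim.

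For (a), by \eqref{eq:EOmega} it suffices to show that $\inf D_\infty=0$. For $t>0$ let $x^t$ minimize $f(x)+\|\mathcal T(x-\hat x)\|^2/(2t)$, and let $\varphi^t=\mathcal T(\hat x-x^t)/t$. Then $\mathcal T^*\varphi^t\in\partial f(x^t)$, so
$$D_\infty(\varphi^t)=f(\hat x)-f(x^t)-t\|\varphi^t\|^2\le f(\hat x)-f(x^t).$$
Comparison with $\hat x$ shows that $x^t$ is bounded and that $\mathcal Tx^t\to\mathcal T\hat x$ as $t\to0$. Every weak cluster point therefore solves $\mathcal Tx=\mathcal T\hat x$. Weak lower semicontinuity and the minimality of $\hat x$ give $\liminf_{t\to0} f(x^t)\ge f(\hat x)$. Hence $D_\infty(\varphi^t)\to0$.
\end{proof}

\section{Optimality}\label{sec5}

\subsection{The minimax lower bound}

The next theorem shows that no procedure, whatever its cost, improves on Theorem \ref{th:random} by more than an absolute constant in the stated range of parameters.

\begin{theorem}\label{th:lower}
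There are absolute constants $c,m_0>0$ with the following property. Let $X=\ell^2$, $f=\frac12\|\cdot\|^2$ and $m\ge m_0$. Let $m^{-1/4}\le\gamma=\frac12-\beta\le\frac14$ and $0\le\bar\delta\le\rho\sqrt\gamma$. Then there is an $A$ with $\|a_i\|\le1$ such that, for every possibly randomized estimator $x=x(\tilde b)$, some $\hat x$ satisfying \eqref{eq:source} and some adversary in the random location model force
$$\frac12\|x-\hat x\|^2\ge c\Big(\frac{\rho\bar\delta}{\sqrt\gamma}+\frac{\rho^2\log m}{\gamma^2m}\Big)$$
with probability at least $3/8$.
\end{theorem}

\begin{proof}
It suffices to obtain each of the two terms separately. In both constructions every index lies in $C$ with probability exactly $\beta$. We use the fact that a test between two laws at total variation distance at most $\frac14$ errs with probability at least $\frac38$ under one of them.

For the first term, let $a_i=se_1$ with $s^2=\bar\delta/(\rho\sqrt{32\gamma})\le1$, and let $\hat x=\pm te_1$ with $t=\rho s$. Condition \eqref{eq:source} holds with $\hat y_i=\pm\rho/m$. The adversary marks each index outside $C$ independently with probability $\gamma/(1-\beta)$. It flips the sign of $b_i$ on $C$ and on the marked indices. Every sign is then flipped independently with probability $\beta+\gamma=\frac12$, so the law of the data is the same for both choices of $\hat x$.

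By Markov's inequality, at most $8\gamma m$ indices are marked with probability at least $7/8$. In that case the squared noise is at most $32\gamma ms^2t^2=m\bar\delta^2$, as \eqref{eq:data} requires. In the other case the adversary removes all marks. The two resulting laws are within total variation distance $\frac14$. So for one sign, with probability at least $3/8$,
$$\frac12\|x-\hat x\|^2\ge\frac{t^2}{2}=\frac{\rho\bar\delta}{2\sqrt{32\gamma}}.$$

For the second term, let $k=\lceil\log m/(132\gamma^2)\rceil$ and $l=\lfloor m/k\rfloor$. Take $l$ blocks of $k$ rows, with $a_i=e_j$ in block $j$, and let the remaining rows be zero. Put $t=\rho\sqrt{k/m}$. The vectors $0,te_1,\dots,te_l$ satisfy \eqref{eq:source}; for $te_j$, take $\hat y_i=t/k$ on block $j$ and zero elsewhere. There is no noise, and on $C$ the adversary exchanges the values $0$ and $t$.

For $\hat x=0$, the variables $\tilde b_i/t$ are independent Bernoulli variables with parameter $\beta$. For $\hat x=te_j$, the parameter changes to $1-\beta$ on block $j$. Call these laws $\mathbb P_0$ and $\mathbb P_j$. Under $\mathbb P_0$, the likelihood ratios $d\mathbb P_j/d\mathbb P_0$ are independent, with mean $1$ and second moment
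$$\Big(1+\frac{4\gamma^2}{\beta(1-\beta)}\Big)^k\le e^{22\gamma^2k}\le4m^{1/6}.$$
Hence the $\chi^2$-divergence of $\frac1l\sum_{j=1}^l\mathbb P_j$ from $\mathbb P_0$ is at most $4m^{1/6}/l$. Since $k\le1+\sqrt m\log m$, this is at most $\frac14$ for $m\ge m_0$. The total variation distance is then at most $\frac14$. Now apply the test $\|x\|\ge t/2$. For one of the $l+1$ vectors, with probability at least $3/8$,
$$\frac12\|x-\hat x\|^2\ge\frac{t^2}{8}\ge\frac{\rho^2\log m}{1056\,\gamma^2m}.$$
This proves the second term and the theorem.
\end{proof}

\subsection{The quantile rule}

Quantile-RaSK-MM \cite[Algorithm 1]{ZZWZ} starts from $y_{-1}=y_0=0$. It samples an equation whose absolute residual is at most the $q$-quantile. Its dual update is a combination of that residual, placed in the sampled coordinate, and of the previous update.

\begin{proposition}\label{pr:quantile}
Fix $q\in(0,1)$ and $\lambda\ge0$, and let $f=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$ on $\R^2$. For all large $m$ there is a system with unit rows, satisfying \eqref{eq:source} with $\rho$ independent of $m$, on which Quantile-RaSK-MM has $\|x_k-\hat x\|=1$ for every $k$. This holds even for $\tilde b=b$.
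\end{proposition}

\begin{proof}
Take $l=\lfloor(1-q)m/2\rfloor$ rows equal to $e_1$ and the others equal to $e_2$, and let $\hat x=e_1$. Put $\hat y_i=(1+\lambda)/l$ on the first $l$ rows and zero elsewhere. Then \eqref{eq:source} holds with $\rho=(1+\lambda)\sqrt{m/l}$, which is bounded. At $x_0=0$ more than $qm+1$ residuals vanish, so the quantile is zero. The sampled residual and the previous update are both zero, and by induction the iterate never moves.
\end{proof}

Thus the regularization property sought in \cite{ZZWZ} fails for that algorithm unless the operator is restricted.

\subsection{Convex data fidelities}

\begin{proposition}\label{pr:convex}
Let $f=\frac12\|\cdot\|^2$ on $\R^2$ and $0<\beta<\frac12$. Suppose that $0<p:=(\beta\bar\delta/(4\rho))^{2/3}\le\beta/4$. For every large $m$ there are unit rows, a vector $\hat x$ satisfying \eqref{eq:source}, and an adversary in the random location model with the following property. With probability tending to one as $m\to\infty$, simultaneously for all even convex $\phi:\R\to\R$ and all $c>0$, the minimizer $x$ of
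$$\sum_i\phi\big(\ip{a_i}{x}-\tilde b_i\big)+c\|x\|^2$$
satisfies $\frac12\|x-\hat x\|^2\ge\frac12\rho^{4/3}(\beta\bar\delta/4)^{2/3}$.
\end{proposition}

\begin{proof}
Let $s=4p/\beta\le1$ and $t=\rho\sqrt p$, so that $st=\bar\delta$. Choose $k\in\{\lceil pm\rceil,\lceil pm\rceil+1\}$ with $m-k$ even. The first $k$ rows are $(1,0)$. The others form two groups of equal size, with rows $(s,\sqrt{1-s^2})$ and $(s,-\sqrt{1-s^2})$. Let $\hat x=(t,0)$. Then \eqref{eq:source} holds with $\hat y_i=t/k$ for $i\le k$ and zero elsewhere.

Let every index lie in $C$ with probability $\beta$, and put $l=\lceil k/(2s)\rceil$, so that $l/m\to\beta/8$. With probability tending to one, each group contains at least $l$ indices of $C$. The adversary sets $\tilde b_i=-t$ on exactly $l$ of them in each group, $\tilde b_i=0$ on the rest of both groups, and $\tilde b_i=t$ for $i\le k$. This respects \eqref{eq:data}, because $b_i=st=\bar\delta$ in both groups.

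The objective is strictly convex and even in $x_2$, so its minimizer has $x_2=0$. Let $\phi'_+$ be the right derivative of $\phi$. Evenness and convexity give $\phi'_+(t)\ge\phi'_+(0)\ge0$ and $\phi'_+(-t)\ge-\phi'_+(t)$. The right derivative of the objective in $x_1$ at the origin is therefore
$$k\phi'_+(-t)+2ls\,\phi'_+(t)+(m-k-2l)s\,\phi'_+(0)\ge(2ls-k)\phi'_+(t)\ge0 .$$
Hence $x_1\le0$ and $\|x-\hat x\|^2\ge t^2=\rho^2p$.
\end{proof}

On the same instances, Theorem \ref{th:random} gives an error of order $\rho\bar\delta$ for fixed $\beta$, large $m$ and small $\varepsilon$.

\section{Conclusion}\label{sec6}

We determined the price of gross corruptions in linear ill-posed problems with strongly convex penalties. For random locations and any fixed rate below one half, it is a constant factor in the noise term, an unavoidable term of order $\rho^2\log m/m$, and a polylogarithmic number of passes over the data. For fixed quantiles, the regularization question of \cite{ZZWZ} has a negative answer. The answer becomes positive, with optimal rates, once the thresholds depend on the row and the dual function is built from repaired data.

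Our results are theoretical. The constants and the exponents in the cost bound are large and were not optimized, and we report no numerical experiments. The lower bound is a worst case over operators, so particular operators may allow better rates. Finally, the minority condition uses the Hilbert norm. Our theorems therefore do not give exact recovery in the compressed sensing regime, where the redundancy of the data comes from sparsity alone.

\begin{thebibliography}{99}
\small
\bibitem{AK} S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In \emph{STOC}, 2007.
\bibitem{BCC} E. Battaglia, J.-F. Cai, J. Chen, A. Ma, D. Needell, and T. Wu. Quantile randomized Kaczmarz for streaming linear systems with Massart noise. arXiv:2608.27968, 2026.
\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.
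\bibitem{Bha} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BE} \AA. Bj\"orck and T. Elfving. Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations. \emph{BIT}, 19:145--163, 1979.
\bibitem{CKMY} S. Chen, F. Koehler, A. Moitra, and M. Yau. Online and distribution-free robustness: regression and contextual bandits with Huber contamination. In \emph{FOCS}, 2021. arXiv:2010.04157.
\bibitem{DPT} I. Diakonikolas, J. Park, and C. Tzamos. ReLU regression with Massart noise. In \emph{NeurIPS}, 2021. arXiv:2109.04623.
\bibitem{DHL} Y. Dong, S. B. Hopkins, and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. In \emph{NeurIPS}, 2019.
\bibitem{GJ} R. Gu and Q. Jin. On a posteriori stopping rules of adaptive stochastic heavy ball method for ill-posed problems. arXiv:2605.13144, 2026.
\bibitem{HNRS} J. Haddock, D. Needell, E. Rebrova, and W. Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. \emph{SIAM J. Matrix Anal. Appl.}, 43:605--637, 2022.
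\bibitem{HT} U. H\"amarik and U. Tautenhahn. On the monotone error rule for parameter choice in iterative and continuous regularization methods. \emph{BIT}, 41:1029--1038, 2001.
\bibitem{HW} T. Hohage and F. Werner. Convergence rates for inverse problems with impulsive noise. \emph{SIAM J. Numer. Anal.}, 52:1203--1221, 2014.
\bibitem{Jin} Q. Jin. On convergence rates of stochastic mirror descent method under the discrepancy principle. arXiv:2611.38552, 2026.
\bibitem{JLZ} Q. Jin, X. Lu, and L. Zhang. Stochastic mirror descent method for linear ill-posed problems in Banach spaces. \emph{Inverse Problems}, 39:065010, 2023.
\bibitem{KT} J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. \emph{Ann. Statist.}, 19:2102--2119, 1991.
\bibitem{KWH} C. K\"onig, F. Werner, and T. Hohage. Convergence rates for exponentially ill-posed inverse problems with impulsive noise. \emph{SIAM J. Numer. Anal.}, 54:341--360, 2016.
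\bibitem{LSW} D. A. Lorenz, F. Sch\"opfer, and S. Wenger. The linearized Bregman method via split feasibility problems: analysis and generalizations. \emph{SIAM J. Imaging Sci.}, 7:1237--1262, 2014.
\bibitem{LW} D. A. Lorenz and M. Winkler. Minimal error momentum Bregman-Kaczmarz. \emph{Linear Algebra Appl.}, 709:416--448, 2025.
\bibitem{Nes} Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 22:341--362, 2012.
\bibitem{Pet} S. Petra. Randomized sparse block Kaczmarz as randomized dual block-coordinate descent. \emph{An. \c{S}tiin\c{t}. Univ. Ovidius Constan\c{t}a Ser. Mat.}, 23(3):129--149, 2015.
\bibitem{SL} F. Sch\"opfer and D. A. Lorenz. Linear convergence of the randomized sparse Kaczmarz method. \emph{Math. Program.}, 173:509--536, 2019.
\bibitem{SR} S. Shvaiko and E. Rebrova. Beyond the error horizon: averaged quantile Kaczmarz methods for corrupted and noisy linear systems. arXiv:2611.21926, 2026.
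\bibitem{Ste} S. Steinerberger. Quantile-based random Kaczmarz for corrupted linear systems of equations. \emph{Inf. Inference}, 12:448--465, 2023.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.
\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\bibitem{ZWZ} L. Zhang, H. Wang, and H. Zhang. Quantile-based random sparse Kaczmarz for corrupted and noisy linear systems. \emph{Numer. Algorithms}, 2024. arXiv:2206.07356.
\bibitem{ZZWZ} L. Zhang, J. Zeng, H. Wang, and H. Zhang. Adaptive momentum via minimal dual function for accelerating randomized sparse Kaczmarz. arXiv:2603.29276, 2026.
\end{thebibliography}

\end{document}
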